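# The Exact Maximum Asymptotic Bias of Robust Regression Estimates over (c, γ)-Contamination Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression estimates that minimize a monotone, lower semicontinuous loss of the absolute residuals, in the linear model with intercept and arbitrary regressors. Ando and Kimura (2015) stated lower and upper bounds for their maximum asymptotic bias over $(c,\gamma)$-contamination neighborhoods. We replace the bounds by an exact variational formula. It holds for all $(c,\gamma)$ if the loss ignores the size of large residuals and ties are broken unfavorably. For S-, τ- and CM-estimates under the Gaussian model, neither restriction is needed. With symmetric unimodal errors, we derive a dual form for S-estimates with continuous truncated scores, and a closed form for least quantile estimates on an explicit range of $(c,\gamma)$. Under the Gaussian model and regularity conditions on the scores, we evaluate the bias to first order as the neighborhood shrinks. For total variation neighborhoods the known upper bound is then too large by the factor $\sqrt2$. We also show that the stated lower bound can fail: for least median of squares under the Gaussian model, with $0<\gamma<1/4$ and $c\to\infty$, it is asymptotically twice the true value.

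*AMS 2000 Subject classifications:* Primary 62F35, Secondary 62J05

*Key words:* maximum asymptotic bias, robust regression, S-estimates, τ-estimates, CM-estimates, least median of squares, $(c,\gamma)$-contamination neighborhoods

## 1. Introduction

The maximum asymptotic bias, introduced by Huber (1964), records how far an estimate can be moved when the distribution ranges over a neighborhood of the model. For regression under ε-contamination it is known exactly for many estimates. Martin, Yohai and Zamar (1989) computed it for S-estimates with elliptical regressors and no intercept. They found that a least quantile estimate is minimax among these, and Yohai and Zamar (1993) extended this property to all residual admissible estimates. Berrendero and Zamar (2001) gave one formula for a large class, allowing an intercept and non-elliptical regressors. Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimates.

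The $(c,\gamma)$-neighborhood of Ando and Kimura (2003) allows mass to be deleted from the model as well as added. It includes the total variation neighborhood and the neighborhood of Rieder (1977). Ando and Kimura (2004) bounded the maximum bias of S-estimates over it, for elliptical regressors and no intercept, and obtained equality for jump scores when $c\le1$. Ando and Kimura (2015, Theorem 3.1) stated lower and upper bounds for the class of Berrendero and Zamar. These bounds agree for ε-contamination but differ in general, and we know of no later work that closes the gap.

In this paper we determine the maximum bias itself (Theorems 3.1 and 4.1). Two features of deletion have to be respected. The same deleted mass must be used for every fit, and after deletion the best competitor of a biased fit need not be the true one. The placement of the added mass, far out on the biased hyperplane, is adapted from Martin, Yohai and Zamar (1989) and Berrendero and Zamar (2001).

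The formula is an optimization over the deleted mass, and we carry it out in several settings. For S-estimates with continuous truncated scores, duality eliminates the deleted mass. The dual problem is finite-dimensional if the score is smooth, the regressors have second moments and little mass is deleted (Theorem 3.2). For least quantile estimates we construct a least favorable deletion on an explicit range of $(c,\gamma)$. For least median of squares this range contains every $c$ when $1/4\le\gamma<1/2$ (Theorem 3.3).

Under the Gaussian model we find the bias of regular S-, τ- and CM-estimates to first order as $(c,\gamma)\to(1,0)$ (Theorem 4.2). We also show that the threshold $1/4$ is sharp (Theorem 4.3), which yields a counterexample to the lower bound of Ando and Kimura (2015). For τ- and CM-estimates at a fixed $(c,\gamma)$ our formula remains variational.

Section 2 contains the definitions and Section 3 the main results. Section 4 treats the Gaussian model. The proofs are given in Section 5.

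## 2. Preliminaries

Consider the model $y=\alpha_0+\theta_0'x+u$, where $x\in\mathbb R^p$ has distribution $G_0$ and the error $u$ is independent of $x$ with distribution $F_0$. Let $H_0$ be the distribution of $(y,x)$. By equivariance we take $\alpha_0=0$ and $\theta_0=0$, and measure the bias of a slope $\theta$ by its Euclidean norm $\|\theta\|$.

For a fit $\eta=(\alpha,\theta)\in\mathbb R^{p+1}$ put $r_\eta=|y-\alpha-\theta'x|$. For a finite measure $\mu$ on $\mathbb R^{p+1}$, write $\mu(g)=\int g\,d\mu$ and let $\mu_\eta$ be the image of $\mu$ under $r_\eta$. The point mass at $v\in[0,\infty]$ is $\delta_v$.

For $0\le\gamma<1$ and $c\ge1-\gamma$, the $(c,\gamma)$-neighborhood is the set of distributions
$$\mathcal P(c,\gamma)=\{H: H(E)\le cH_0(E)+\gamma\ \text{ for all Borel sets }E\}.$$
Put $\delta=c+\gamma-1$ and $\lambda=\delta/c$, so that $c=(1-\gamma)/(1-\lambda)$. The case $\lambda=0$ is ε-contamination, and $c=1$ is total variation. Let
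$$\mathcal N=\{\mu: 0\le\mu\le cH_0,\ \mu(\mathbb R^{p+1})=1-\gamma\}.$$
Its members are the measures $c(H_0-W)$, where $W\le H_0$ has mass $\lambda$.

**Proposition 2.1** (Ando and Kimura, 2003). *$\mathcal P(c,\gamma)$ consists of the measures $\mu+\gamma K$ with $\mu\in\mathcal N$ and $K$ a probability measure.*

Let $J$ map the distributions on $[0,\infty]$ into $[0,\infty]$. The estimate $T$ is defined by
$$(T_0(H),T(H))\in\arg\min_\eta J(H_\eta).\tag{2.1}$$
Its maximum asymptotic bias $B_T(c,\gamma)$ is the supremum of $\|T(H)\|$ over all $H\in\mathcal P(c,\gamma)$ and all solutions of (2.1). We say that a formula for $B_T$ holds *for every selection* if it stays true when just one solution is chosen, arbitrarily, for each $H$.

We use the following conditions.

**A1.** (a) If $F$ is stochastically smaller than $G$, then $J(F)\le J(G)$.

(b) $J$ is lower semicontinuous under weak convergence on $[0,\infty]$. Moreover $J(\delta_\infty)=\infty$, and $J(F)<\infty$ if $F(\{\infty\})=0$.

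(c) For every atomless $F$ on $[0,\infty)$, the function $\varepsilon\mapsto J((1-\varepsilon)F+\varepsilon\delta_\infty)$ is strictly increasing where it is finite.

**A2.** $F_0$ has an even density $f_0$ that is strictly decreasing on $[0,\infty)$, and $G_0$ is not concentrated on a hyperplane.

**A3.** For each $u<\infty$ there is $R<\infty$ such that $J(F)<u$ implies $J(F^R)<u$. Here $F^R$ is obtained from $F$ by moving all mass beyond $R$ to $\infty$.

The main examples are built from nondecreasing scores $\rho_1,\rho_2:[0,\infty]\to[0,1]$ that are continuous at $0$ and $\infty$, with $\rho_i(0)=0$ and $\rho_i(\infty)=1$. We take $\rho_1$ left-continuous, and $\rho_2$ continuous with $\rho_2(v)/v^2$ nonincreasing. Put $g_{F,i}(s)=\int\rho_i(v/s)\,dF(v)$. For $0<b<1$ and $a>0$ let
$$J(F)=\inf\{C_F(s): s>0,\ g_{F,1}(s)\le b\},\tag{2.2}$$
where
$$C_F(s)=s,\qquad C_F(s)=s\,g_{F,2}(s)^{1/2}\qquad\text{or}\qquad C_F(s)=s\exp\{a\,g_{F,1}(s)\}.$$
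These choices give the S-estimates (Rousseeuw and Yohai, 1984), the τ-estimates (Yohai and Zamar, 1988) and the CM-estimates (Mendes and Tyler, 1996). We denote the first loss by $S(F)$. For $\rho_1=1_{(1,\infty]}$ it is the lower $(1-b)$-quantile $Q(F)$, which defines the least quantile estimate. The case $b=1/2$ is least median of squares (Rousseeuw, 1984).

**Lemma 2.1.** *The losses (2.2) satisfy A1. They are scale equivariant, and positive when $F(\{0\})=0$. They satisfy A3 if the scores equal $1$ beyond a finite point.*

Thus A3 covers the jump, biweight and truncated quadratic (Huber) scores.

In our notation, the upper bound of Ando and Kimura (2015) is
$$\overline B_T(c,\gamma)=\sup\Big\{\|\theta\|:\ \inf_{\mu\in\mathcal N}J(\mu_{(\alpha,\theta)}+\gamma\delta_0)\le\sup_{\mu\in\mathcal N}J(\mu_0+\gamma\delta_\infty)\text{ for some }\alpha\Big\}.\tag{2.3}$$
The inner infimum is attained by deleting the largest residuals, and the inner supremum by deleting the smallest.

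## 3. Main results

For $\mu\in\mathcal N$ define
$$d_\mu=\inf_{\zeta\in\mathbb R^{p+1}}J(\mu_\zeta+\gamma\delta_\infty),\qquad m_\mu(t)=\inf_{\|\theta\|\ge t}\ \inf_\alpha J(\mu_{(\alpha,\theta)}+\gamma\delta_0),$$
and put $m_\mu^{-1}(d)=\sup\{t\ge0:m_\mu(t)\le d\}$. We call a pair $(\mu,\eta)$ *feasible* if
$$J(\mu_\eta+\gamma\delta_0)\le d_\mu .$$
The first lemma shows that these infima are attained and that (2.1) always has a solution.

**Lemma 3.1.** *Assume A1. Let $\mu$ and $N$ be measures on $\mathbb R^{p+1}$ and $[0,\infty]$ whose masses add to one. For every $t\ge0$, $J(\mu_\eta+N)$ attains its infimum on $\{\eta=(\alpha,\theta):\|\theta\|\ge t\}$.*

**Lemma 3.2.** *Assume A1. Let $\mu\in\mathcal N$, $\eta=(\alpha,\theta)$ and $0\le t<\|\theta\|$. Put $m=J(\mu_\eta+\gamma\delta_0)$, and let $d$ be the infimum of $J(\mu_\zeta+\gamma\delta_\infty)$ over the fits $\zeta$ whose slope has norm at most $t$.*

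(a) *If $m<d$, there is $H\in\mathcal P(c,\gamma)$ for which every solution of (2.1) has $\|T(H)\|>t$.*

(b) *If $m\le d$ and A3 holds, there is $H\in\mathcal P(c,\gamma)$ for which some solution has $\|T(H)\|>t$.*

These lemmas give the exact maximum bias.

**Theorem 3.1.** *Let $T$ be defined by (2.1) and assume A1.*

(a) *If A3 holds, then for every $(c,\gamma)$*
$$B_T(c,\gamma)=\sup_{\mu\in\mathcal N}m_\mu^{-1}(d_\mu)=\sup\{\|\theta\|:(\mu,(\alpha,\theta))\text{ is feasible}\}.\tag{3.1}$$

(b) *Suppose instead that $F_0$ is continuous. Fix $\lambda\in[0,1)$ and let $c=(1-\gamma)/(1-\lambda)$. Then, for all $\gamma$ outside a countable set, (3.1) holds for every selection.*

**Remark 3.1.** The bound (2.3) relaxes (3.1) in two ways. It allows different measures on the two sides, and it uses only the competitor $\zeta=0$. When $\lambda=0$, the set $\mathcal N$ has one element, and under A2 the best competitor is $\zeta=0$. Then (3.1) is the formula of Berrendero and Zamar (2001).

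For S-estimates we can eliminate $\mu$. If $g$ is bounded and has quantile function $q_g$ under $H_0$, define the trimmed expectation
$$\mathcal E(g)=c\int_0^{1-\lambda}q_g(u)\,du=\min_{\mu\in\mathcal N}\mu(g).\tag{3.2}$$
The minimum is attained by deleting the fraction $\lambda$ of $H_0$ on which $g$ is largest. Write $\rho_{\eta,s}=\rho_1(r_\eta/s)$ and
$$\Psi(\eta,s)=\sup_{w,\pi}\Big\{\mathcal E\Big((1-w)\rho_{\eta,s}-w\int\rho_{\zeta,s}\,d\pi(\zeta)\Big)-(1-w)b+w(b-\gamma)\Big\},\tag{3.3}$$
where $0\le w\le1$ and $\pi$ ranges over the finitely supported probability measures on $\mathbb R^{p+1}$.

**Theorem 3.2.** *Assume A2. Let $\rho_1$ be continuous, strictly increasing on $[0,1]$ and equal to $1$ on $[1,\infty]$.*

(a) *For every $\gamma<\min(b,1-b)$ and every $c\ge1-\gamma$,*
$$B_S(c,\gamma)=\sup\{\|\theta\|:\Psi((\alpha,\theta),s)\le0\text{ for some }\alpha\in\mathbb R,\ s>0\}.\tag{3.4}$$

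(b) *Suppose also that $v\mapsto\rho_1(|v|)$ is twice continuously differentiable, as for the biweight, and that $E\|x\|^2<\infty$. For each $\gamma_0<\min(b,1-b)$ there is $\lambda_0>0$ such that, for $\gamma\le\gamma_0$ and $\lambda\le\lambda_0$, (3.4) holds with $\pi$ in (3.3) restricted to point masses.*

For the least quantile estimate with $\gamma<\min(b,1-b)$, define $s_*$ by $cH_0(|y|>s_*)=b-\gamma$. Then (2.3) becomes
$$\overline B_Q(c,\gamma)=\sup\{\|\theta\|:cH_0(r_{(\alpha,\theta)}\le s_*)\ge1-b-\gamma\text{ for some }\alpha\}.\tag{3.5}$$

**Theorem 3.3.** *Assume A2 and $\gamma<\min(b,1-b)$. If*
$$\delta(b-2\gamma)\le\gamma(1-2b+\gamma),\tag{3.6}$$
*then $B_Q(c,\gamma)=\overline B_Q(c,\gamma)$. For least median of squares, (3.6) reads $\delta(1-4\gamma)\le2\gamma^2$, and it holds for every $c$ when $1/4\le\gamma<1/2$.*

**Remark 3.2.** Unlike the equality of Ando and Kimura (2004), Theorem 3.3 allows an intercept, non-elliptical regressors and $c>1$. It does not cover every pair $(c,\gamma)$ with $c\le1$.

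## 4. S-, τ- and CM-estimates under the Gaussian model

In this section $H_0=N(0,I_{p+1})$. Let $Y$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $F_*$ be the distribution of $|Y|$. Rotational invariance removes the restrictions in Theorem 3.1.

**Theorem 4.1.** *For every loss (2.2) and every $(c,\gamma)$, formula (3.1) holds for every selection.*

To evaluate the formula on small neighborhoods, put $s_0=S(F_*)$ and consider the following condition.

**A4.** Each score $\rho_i$ is continuously differentiable on a bounded interval $[0,v_i]$ and equals $1$ on $[v_i,\infty]$. For a CM-estimate, $a\,g_{F_*,1}(s)+\log s$ has a unique minimizer $s_1$ on $[s_0,\infty)$, and its derivative at $s_1$ is positive if $s_1=s_0$.

Both the biweight and the Huber score have the required form. Define
$$\chi(v)=\rho_1(v/s_0),\qquad \chi(v)=\frac{\omega\rho_1(v/s_0)+\rho_2(v/s_0)}{1+\omega},\qquad \chi(v)=\rho_1(v/s_1)$$
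for S-, τ- and CM-estimates respectively, where
$$\omega=\frac{E[2\rho_2(U)-U\rho_2'(U)]}{E[U\rho_1'(U)]}\ge0,\qquad U=|Y|/s_0 .$$
Put $h=E[\chi(|Y|)(Y^2-1)]>0$, and let $L$ be the Lipschitz constant of $\chi$. Let $\|F-G\|$ be the supremum of $|\int g\,d(F-G)|$ over the continuous functions $g:[0,\infty]\to[-1,1]$ that are 1-Lipschitz on $[0,\infty)$.

**Lemma 4.1.** *Under A4 there is a constant $k>0$ such that, as $F,G\to F_*$ in this norm,*
$$J(F)-J(G)=k\int\chi(v/s)\,d(F-G)(v)+o(\|F-G\|)$$
*for some $s=s(F,G)\to1$.*

**Theorem 4.2.** *Let $T$ be an S-, τ- or CM-estimate satisfying A4. As $(\lambda,\gamma)\to(0,0)$, at any relative rate,*
$$B_T(c,\gamma)\sim\sqrt{\frac{2\gamma}{h}}+\frac Lh\,\lambda\sqrt{2\log(1/\lambda)},\qquad \overline B_T(c,\gamma)\sim\sqrt{\frac{2(\gamma+\lambda)}{h}}.$$
*The term containing the logarithm is read as $0$ when $\lambda=0$.*

**Remark 4.1.** For $\lambda=0$ this is the known square-root law for ε-contamination (see Yohai and Zamar, 1997). For total variation, $\lambda=\gamma$, so deletion has no first-order effect and $\overline B_T/B_T\to\sqrt2$. For $\gamma=0$ the upper bound has the wrong order.

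Jump scores behave differently. Under the Gaussian model, (3.5) is
$$\overline B_Q(c,\gamma)=\left\{\left[\frac{\Phi^{-1}\big(1-\frac{b-\gamma}{2c}\big)}{\Phi^{-1}\big(\frac12+\frac{1-b-\gamma}{2c}\big)}\right]^2-1\right\}^{1/2}.\tag{4.1}$$

**Theorem 4.3.** (a) *Fix $b\in(0,1)$ and $K<\infty$. For all sufficiently small $\gamma>0$ and all $\delta\le K\gamma$ we have $B_Q=\overline B_Q$. In this range, as $\gamma\to0$,*
$$B_Q(c,\gamma)\sim\sqrt{2(\gamma+\delta)/h_Q},\qquad h_Q=2s_0\phi(s_0),\quad s_0=\Phi^{-1}(1-b/2).$$

(b) *Let $b=1/2$ and fix $0<\gamma<1/4$. As $c\to\infty$,*
$$B_Q(c,\gamma)\sim\tfrac12\overline B_Q(c,\gamma)\sim\frac{2c}{1-2\gamma}\sqrt{\frac{\log c}{\pi}}.$$

**Remark 4.2.** Take $\rho_1(v)=\min(v^n,1)$ with the same $b$. Its constant $h$ tends to $h_Q$ as $n\to\infty$. By Theorems 4.2 and 4.3(a), $B_Q(1,\gamma)/B_S(1,\gamma)\to\sqrt{2h/h_Q}$ as $\gamma\to0$. Hence, on small total variation neighborhoods, each fixed least quantile estimate is beaten by an S-estimate, by a factor arbitrarily close to $\sqrt2$. This contrasts with the minimax property of least quantile estimates under ε-contamination.

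**Remark 4.3.** The lower bound of Ando and Kimura (2015) is a supremum over families $\xi=\{W_\eta\}$ in which the deleted measure may depend on the fit. Theorem 4.3(b) shows that it is not valid in general.

To see this, take $b=1/2$, $0<\gamma<1/2$ and the jump score, which their Theorem 4.1 allows. Put $u_1=(1/2-\gamma)/c$. Let $w=\gamma/(\gamma+\delta)$ on $[u_1,1-u_1]$ and $w=1$ on the rest of $[0,1]$. Let $F_\eta$ be the distribution function of $r_\eta$ under $H_0$, and give $W_\eta$ the $H_0$-density $1-w(F_\eta(r_\eta))$. Then $W_\eta$ has mass $\lambda$, and $(H_0-W_\eta)_\eta$ has distribution function $\Gamma\circ F_\eta$, where $\Gamma(u)=\int_0^uw$ is strictly increasing. The family therefore satisfies their monotonicity condition A3 and their scaling condition (4.1).

Since $c\Gamma(u_1)=1/2-\gamma$ and $c\Gamma(1-u_1)=1/2$, their lower bound (4.3) equals $\overline B_Q$. For $\gamma<1/4$ and large $c$, this is about twice $B_Q$. The difficulty lies in their equations (5.13) and (5.15). These let $W$ change with the fit being evaluated, although each distribution constructed there has only one $W$.

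## 5. Proofs

**Proof of Lemma 2.1.** Monotonicity and scale equivariance follow from (2.2). The map $(F,s)\mapsto g_{F,1}(s)$ is lower semicontinuous, and $g_{F,2}(s)$ is jointly continuous. Hence $\{S\le s\}=\{g_{F,1}(s)\le b\}$ is closed for $s>0$, and $S$ is lower semicontinuous. Also $S(\delta_\infty)=\infty$, while $S(F)<\infty$ if $F(\{\infty\})=0$ and $S(F)>0$ if $F(\{0\})=0$.

Each loss equals $S(F)$ when $S(F)\in\{0,\infty\}$. Otherwise the infimum in (2.2) is attained at some $s_F\ge S(F)$, and
$$c_0s_F\le J(F)<\infty\tag{5.1}$$
for a constant $c_0>0$. This is clear for S and CM. For τ, the function $C_F$ is nondecreasing, so we take $s_F=S(F)$. Choose $v_0>0$ with $\rho_1(v_0)\le b/2$. Since $g_{F,1}(s)>b$ for $s<s_F$, we get $F([v_0s_F,\infty])\ge b/2$. Thus $g_{F,2}(s_F)\ge\rho_2(v_0)b/2>0$, which gives (5.1).

Let $F_n\to F$ with $J(F_n)\le u<\infty$. If $S(F)=0$, then $J(F)=0\le u$. Otherwise, by (5.1) and the semicontinuity of $S$, a subsequence of $s_{F_n}$ converges to some $s\in(0,\infty)$. Then $g_{F,1}(s)\le b$ and $C_F(s)\le u$. This proves A1(b). If the scores equal $1$ beyond $v_1$, then (5.1) gives A3 with $R=v_1u/c_0$.

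For A1(c), let $\varepsilon<\varepsilon'$ and let $s$ be optimal for $\varepsilon'$. Then $g_{F,1}(s)<1$, so for $\varepsilon$ the constraint in (2.2) is strict at $s$. As $F$ is atomless, the constraint also holds at some $s'<s$. This settles the case of S. For CM the objective at $s$ is strictly smaller for $\varepsilon$ than for $\varepsilon'$. The same holds for τ unless $g_{F,2}(s)=1$, and then the objective at $s'$ is at most $s'<s$. □

**Proof of Lemma 3.1.** Take a minimizing sequence $\eta_n$ and put $l_n(x)=\alpha_n+\theta_n'x$. For any subsequence, the set $V$ on which $l_n$ has a finite limit is an affine subspace or is empty. Choose a subsequence for which $V$ has the largest dimension. Then $|l_n(x)|\to\infty$ for every $x\notin V$, since otherwise a further subsequence would enlarge $V$.

There is a fit $\eta=(\alpha,\theta)$ with $\|\theta\|\ge t$ and $\alpha+\theta'x=\lim l_n(x)$ on $V$. If $V=\mathbb R^p$, take $\eta=\lim\eta_n$. Otherwise take any affine extension of the limit, and add a large multiple of a nonconstant affine function that vanishes on $V$. The residuals $r_{\eta_n}$ converge pointwise in $[0,\infty]$ to a function that is at least $r_\eta$. By A1(a) and (b), $J(\mu_\eta+N)\le\lim J(\mu_{\eta_n}+N)$. □

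**Proof of Lemma 3.2.** Note that $m<\infty$. Let $U$ be uniform on $[1,2]$, and let $K_n$ be the distribution of $(\alpha+\theta'x,x)$ with $x=nU\theta$. Put $H^n=\mu+\gamma K_n$. Then $J(H^n_\eta)=m$.

Suppose that for every $n$ there is $\zeta_n=(a_n,\beta_n)$ with $\|\beta_n\|\le t$ such that $J(H^n_{\zeta_n})\le m$ in case (a), or $J(H^n_{\zeta_n})<m$ in case (b). Under $K_n$,
$$r_{\zeta_n}=|\alpha-a_n+nU(\theta-\beta_n)'\theta|,\qquad(\theta-\beta_n)'\theta\ge\|\theta\|(\|\theta\|-t)>0.\tag{5.2}$$
Hence $(K_n)_{\zeta_n}\to\delta_\infty$, whatever the $a_n$ are. If $|a_n|\to\infty$ along a subsequence, then $H^n_{\zeta_n}\to\delta_\infty$ along it, contrary to A1(b). So we may assume that $\zeta_n\to\zeta$.

In case (a), A1(b) gives $d\le J(\mu_\zeta+\gamma\delta_\infty)\le m$, a contradiction. In case (b), take $R$ from A3 with $u=m$. By (5.2), for large $n$ we have $r_{\zeta_n}>R$ almost surely under $K_n$. Therefore
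$$d\le J(\mu_{\zeta_n}+\gamma\delta_\infty)\le J\big((H^n_{\zeta_n})^R\big)<m,$$
again a contradiction.

Thus, for some $n$, every fit with slope norm at most $t$ has loss greater than $m$ in case (a), and at least $m$ in case (b). A minimizer exists by Lemma 3.1, and (a) follows. In case (b), either $\eta$ is a minimizer or every minimizer has slope norm greater than $t$. □

**Proof of Theorem 3.1.** The two suprema in (3.1) agree by Lemma 3.1. Denote them by $B^\circ$. If $\eta$ solves (2.1) for $H=\mu+\gamma K$, then for every $\zeta$
$$J(\mu_\eta+\gamma\delta_0)\le J(H_\eta)\le J(H_\zeta)\le J(\mu_\zeta+\gamma\delta_\infty).$$
So $(\mu,\eta)$ is feasible, and $B_T\le B^\circ$ under A1 alone. Under A3, Lemma 3.2(b) applies to every feasible pair and every $t<\|\theta\|$. This proves (a).

For (b), regard $B^\circ$ as a function of $\gamma$ with $\lambda$ fixed. Let $(\mu,\eta)$ be feasible at $\gamma$, and let $\gamma'>\gamma$. The measure $\mu'=(1-\gamma')\mu/(1-\gamma)$ belongs to $\mathcal N$ at $\gamma'$, and by A1(a)
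$$J(\mu'_\eta+\gamma'\delta_0)\le J(\mu_\eta+\gamma\delta_0)\le d_\mu .$$
Applying A1(c) at a fit that attains $d_{\mu'}$, we get $d_\mu<d_{\mu'}$ or $d_{\mu'}=\infty$. In both cases $J(\mu'_\eta+\gamma'\delta_0)<d_{\mu'}$. By Lemma 3.2(a), the maximum bias at $\gamma'$ of any selection lies between $B^\circ(\gamma)$ and $B^\circ(\gamma')$. Hence $B^\circ$ is nondecreasing, and equality holds at every $\gamma'>0$ where it is left-continuous. □

**Proof of Theorem 3.2.** (a) We first show that $(\mu,\eta)$ is feasible if and only if, for some $s>0$,
$$\mu(\rho_{\eta,s})\le b\qquad\text{and}\qquad\mu(\rho_{\zeta,s})\ge b-\gamma\quad\text{for all }\zeta.\tag{5.3}$$
If the pair is feasible, take $s=S(\mu_\eta+\gamma\delta_0)$. This is positive because $1-\gamma>b$. For $s'<s$ we have $\mu(\rho_{\zeta,s'})+\gamma>b$, and (5.3) follows by continuity.

Conversely, (5.3) gives $S(\mu_\eta+\gamma\delta_0)\le s$. It also gives $\mu(\rho_{\zeta,s'})>b-\gamma$ for all $s'<s$. Indeed, if $\mu(\rho_{\zeta,s})=b-\gamma<1-\gamma$, then $\mu(0<r_\zeta<s)>0$, and $\rho_1$ is strictly increasing on $[0,1]$. Hence $d_\mu\ge s$.

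Fix $(\eta,s)$, and identify $\mathcal N$ with a convex, weakly compact set of densities in $L^2(H_0)$. The inequalities (5.3) are affine and weakly continuous in $\mu$. By compactness they have a common solution if every finite subsystem has one. For a finite subsystem $a_j(\mu)\le0$, the image of $\mathcal N$ under $(a_j)_j$ is compact and convex. If it misses the nonpositive orthant, separation gives a convex combination of the $a_j$ that is positive throughout $\mathcal N$.

So (5.3) is solvable if and only if every finite convex combination of its inequalities is solvable. By (3.2), this is the condition $\Psi(\eta,s)\le0$. Now apply Theorem 3.1(a).

(b) Let $\Psi_1\le\Psi$ be the supremum over point masses, and put $G(\zeta,s)=H_0(\rho_{\zeta,s})$. By A2, $G(\zeta,s)$ is nondecreasing along rays from $\zeta=0$.

Suppose that $\Psi_1(\eta,s)\le0$ and $\lambda\le1/2$. The choice $w=0$ gives $c(G(0,s)-\lambda)\le b$. The choice $w=1$, $\zeta=0$ gives $cG(0,s)\ge b-\gamma$. Hence
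$$\frac{b-\gamma_0}{2}\le G(0,s)\le1-\frac12\Big(1-\frac b{1-\gamma_0}\Big),$$
so $s$ lies in a fixed compact interval $I\subset(0,\infty)$. It suffices to prove that $\Psi=\Psi_1$ for $s\in I$ when $\lambda$ is small.

Put $\tilde x=(1,x')'$. The Hessian of $G(\cdot,s)$ is jointly continuous in $(\zeta,s)$, and at $\zeta=0$ it equals $s^{-2}E[\rho_1''(|y|/s)]\,E[\tilde x\tilde x']$. The matrix factor is positive definite by A2. The scalar factor is positive as well. Indeed, $f_0$ is a mixture of uniform densities on intervals $[-u,u]$, with a mixing measure of full support, and $\int_{-u}^u\rho_1''(|y|/s)\,dy=2s\rho_1'(u/s)$.

Hence there are $r,\varepsilon>0$ such that, for all $s\in I$, the Hessian is at least $\varepsilon I_{p+1}$ on the ball $\|\zeta\|\le r$. By monotonicity along rays, $G(\zeta,s)\ge G(0,s)+\varepsilon r^2/2$ outside this ball.

For $\mu=c(H_0-W)$ we have $0\le W(\rho_{\zeta,s})\le\lambda$. The Hessian of $W(\rho_{\zeta,s})$ is $O(W(\|\tilde x\|^2))$, which tends to $0$ with $\lambda$, uniformly in $W$. So for small $\lambda$ and every $\mu\in\mathcal N$, the function $\zeta\mapsto\mu(\rho_{\zeta,s})$ is convex on the ball, and outside the ball it exceeds its value at $0$.

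Given $\pi$, move its atoms outside the ball to $0$, and let $\bar\zeta$ be the mean of the resulting measure. By Jensen's inequality, $\int\mu(\rho_{\zeta,s})\,d\pi\ge\mu(\rho_{\bar\zeta,s})$ for all $\mu\in\mathcal N$. By (3.2), replacing $\pi$ with the point mass at $\bar\zeta$ does not decrease the expression in (3.3). □

**Proof of Theorem 3.3.** By Theorem 3.1, $B_Q\le\overline B_Q$. Write $q=1-b$ and $s=s_*$, so that $cH_0(|y|\le s)=q+\delta$. Let $\eta=(\alpha,\theta)$ satisfy $cH_0(r_\eta\le s)\ge q-\gamma$. We construct $\mu$ such that $(\mu,\eta)$ is feasible.

Put $\psi(y)=f_0(y)-f_0(2s-|y|)\ge0$ for $|y|\le s$, and $\psi=0$ elsewhere. Let $d\Lambda=c\psi(y)\,dy\,dG_0(x)$. We claim that
$$0\le\Lambda'\le\Lambda,\quad\Lambda'(\mathbb R^{p+1})=\delta\quad\Longrightarrow\quad\mu=cH_0-\Lambda'\in\mathcal N\ \text{ and }\ d_\mu\ge s.\tag{5.4}$$
Membership in $\mathcal N$ is clear. The density $f$ of $\mu$ with respect to $dy\,dG_0$ is positive. For $|y|\le s$ and integers $j\ne0$,
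$$f(y,x)\ge cf_0(2s-|y|)\ge cf_0(y+2js)\ge f(y+2js,x).$$
Any interval of length $2s$ can be cut into two pieces whose translates by multiples of $2s$ tile $[-s,s]$. Doing this for each $x$ gives $\mu(r_\zeta\le s)\le\mu(|y|\le s)=q$ for every $\zeta$. Since $f>0$, we get $\mu(r_\zeta\le v)<q$ for $v<s$. This proves (5.4).

Next we bound the mass of $\Lambda$ outside $\{r_\eta\le s\}$. Put
$$D(u)=H_0(|y|\le s)-H_0(|y-u|\le s),\qquad \tilde D(u)=\int_{|y-u|>s}\psi(y)\,dy .$$
Let $I_0=\int_0^sf_0$, $I_1=\int_s^{2s}f_0$ and $\kappa=1-I_1/I_0$. Then
$$\tilde D(u)=D(u)\ \text{ for }|u|\le s,\qquad\tilde D(u)\ge\kappa D(u)\ \text{ for all }u.\tag{5.5}$$
By symmetry, let $u\ge0$. For $u\le s$, both functions equal $\int_{-s}^{u-s}\{f_0(y)-f_0(y+2s)\}\,dy$. On $[0,s]$ the ratio $\psi/f_0$ decreases, and its $f_0$-weighted mean is $\kappa$. So for $s<u\le2s$,
$$\tilde D(u)=D(s)+\int_0^{u-s}\psi\ge\kappa\Big(D(s)+\int_0^{u-s}f_0\Big)\ge\kappa D(u).$$
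For $u>2s$ we have $\tilde D(u)=2\kappa I_0\ge\kappa D(u)$.

Now $2cI_0=q+\delta$ and $2cI_1\le b-\gamma$. Condition (3.6) is equivalent to $(b-\gamma)(\gamma+\delta)\le\gamma(q+\delta)$. It therefore implies $(1-\kappa)(\gamma+\delta)\le\gamma$. In particular $\Lambda$ has mass $\kappa(q+\delta)\ge\kappa(\gamma+\delta)\ge\delta$.

Put $\Delta=cE[D(\alpha+\theta'x)]=q+\delta-cH_0(r_\eta\le s)$, so that $\Delta\le\gamma+\delta$. By (5.5), $\Lambda(r_\eta>s)\ge\kappa\Delta$. Choose $\Lambda'$ in (5.4) with as much of its mass as possible in $\{r_\eta>s\}$. Then
$$\mu(r_\eta\le s)\ge q+\delta-\Delta-(\delta-\kappa\Delta)_+=\min\{q+\delta-\Delta,\ q-(1-\kappa)\Delta\}\ge q-\gamma .$$
Thus $Q(\mu_\eta+\gamma\delta_0)\le s\le d_\mu$, and Theorem 3.1(a) completes the proof. □

**Proof of Theorem 4.1.** The inequality $B_T\le B^\circ$ was proved under A1 alone. Let $(\mu,\eta)$ be feasible and let $0\le t<\|\theta\|$. After rotating $x$, assume $\theta=\|\theta\|e_1$, where $e_1$ is the first unit vector. If $d_\mu=\infty$, Lemma 3.2(a) applies directly. Otherwise $0<d_\mu<\infty$, by Lemmas 2.1 and 3.1.

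Let $\mu'\in\mathcal N$ be the image of $\mu$ under the rotation
$$(y,x_1)\mapsto(y\cos\varepsilon-x_1\sin\varepsilon,\ y\sin\varepsilon+x_1\cos\varepsilon),$$
with $\varepsilon>0$ small. Suppose that a fit $\zeta$ has slope $\beta$ with $\cos\varepsilon-\beta_1\sin\varepsilon>0$. Its residual at the rotated point is $\cos\varepsilon-\beta_1\sin\varepsilon$ times the residual of another fit at the original point. By scale equivariance,
$$J(\mu'_\zeta+\gamma\delta_\infty)\ge(\cos\varepsilon-t\sin\varepsilon)\,d_\mu\qquad\text{if }\|\beta\|\le t.$$
The hyperplane of $\eta$ is rotated into that of a fit $\eta'$ with slope $t_\varepsilon e_1$, where $t_\varepsilon=\tan(\arctan\|\theta\|-\varepsilon)$. Hence
$$J(\mu'_{\eta'}+\gamma\delta_0)\le(\cos\varepsilon-t_\varepsilon\sin\varepsilon)\,d_\mu .$$
For small $\varepsilon$ we have $t_\varepsilon>t$, so Lemma 3.2(a) applies to $(\mu',\eta')$. □

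**Proof of Lemma 4.1.** The function $g_{F,i}$ is locally Lipschitz, with derivative $-s^{-1}\int\rho_i'(v/s)(v/s)\,dF(v)$ almost everywhere. The integrand is bounded, vanishes for large $v$ and has at most one discontinuity. So as $F\to F_*$, difference quotients of $g_{F,i}$ between points tending to any $\bar s>0$ converge to $g_{F_*,i}'(\bar s)<0$. Also $S(F)\to s_0$.

From $g_{F,1}(S(F))=b=g_{G,1}(S(G))$ we obtain
$$S(F)-S(G)=\Big(\frac{s_0}{E[U\rho_1'(U)]}+o(1)\Big)\int\rho_1\big(v/S(G)\big)\,d(F-G).\tag{5.6}$$
The integral is $O(\|F-G\|)$, so this proves the claim for S. For τ,
$$J(F)^2-J(G)^2=\big[s^2g_{F,2}(s)\big]_{s=S(G)}^{s=S(F)}+S(G)^2\int\rho_2\big(v/S(G)\big)\,d(F-G).$$
The first term is $\{s_0E[2\rho_2(U)-U\rho_2'(U)]+o(1)\}(S(F)-S(G))$. The claim follows from (5.6).

For CM, uniqueness of $s_1$ gives $s_F\to s_1$. If $s_1=s_0$, the objective is increasing near $s_0$ for $F$ near $F_*$. Then $J(F)=e^{ab}S(F)$, and (5.6) applies. If $s_1>s_0$, both $s_F$ and $s_G$ satisfy the constraint in (2.2) for both distributions. Then $\log J(F)-\log J(G)$ lies between the values of $a\int\rho_1(v/s)\,d(F-G)$ at $s=s_F$ and $s=s_G$. It therefore equals the value at some intermediate $s$. □

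**Proof of Theorem 4.2.** All limits are taken along an arbitrary sequence $(\lambda,\gamma)\to(0,0)$. Put
$$\ell=\lambda\sqrt{2\log(1/\lambda)},\qquad\kappa=L\ell/h,\qquad\nu=\sqrt{2\gamma/h},\qquad r=\kappa+\nu .$$

*Step 1: an expansion.* Let $F_\eta=(H_0)_\eta$. As $\eta\to0$, its density is
$$2\phi(v)\{1+\tfrac12\|\eta\|^2(v^2-1)\}+o(\|\eta\|^2)\quad\text{in }L^1[0,\infty).\tag{5.7}$$
If $W\le H_0$ has mass $\lambda$, then uniformly in $W$ and $\eta$,
$$W(|\alpha+\theta'x|)\le\lambda|\alpha|+2\phi\big(\Phi^{-1}(1-\lambda/2)\big)\|\theta\|\le(1+o(1))\,\ell\|\eta\|.\tag{5.8}$$
Let $\mu=c(H_0-W)$, let $\eta,\zeta\to0$ and let $v\in\{0,\infty\}$. Put $\Sigma=\gamma+\ell^2+\|\eta\|^2+\|\zeta\|^2$. By (5.7) and (5.8), the distance between $\mu_\eta+\gamma\delta_v$ and $\mu_\zeta+\gamma\delta_\infty$ is $O(\Sigma)$. Both tend to $F_*$. Lemma 4.1 gives, with $s\to1$,
$$\frac{J(\mu_\eta+\gamma\delta_v)-J(\mu_\zeta+\gamma\delta_\infty)}{k}=\frac h2(\|\eta\|^2-\|\zeta\|^2)-\gamma1_{\{v=0\}}-W\big(\chi(r_\eta/s)-\chi(r_\zeta/s)\big)+o(\Sigma).\tag{5.9}$$

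*Step 2: localization.* By Lemma 4.1 and (5.7), $J(F_\eta)>J(F_*)$ for small $\eta\neq0$. Since $F_\eta$ increases stochastically along rays, this holds for all $\eta\ne0$.

Suppose that $J(\mu_\eta+\gamma\delta_0)\le J(F_*)+o(1)$. If $\eta\not\to0$, a subsequence of these distributions converges to $\delta_\infty$ or to some $F_{\eta_1}$ with $\eta_1\ne0$. This contradicts A1(b). Since $d_\mu\le J(\mu_0+\gamma\delta_\infty)\to J(F_*)$, feasible fits tend to $0$. So does any fit attaining $d_\mu$, because such a fit is feasible.

*Step 3: the upper bound.* Let $(\mu,\eta)$ be feasible with $\|\eta\|>\kappa$. Take $\zeta=\kappa\eta/\|\eta\|$ and $v=0$ in (5.9). By (5.8), the integral with respect to $W$ is at most $(1+o(1))h\kappa(\|\eta\|-\kappa)$. Hence
$$0\ge\tfrac h2(\|\eta\|-\kappa)^2-\gamma-o(\gamma+\|\eta\|^2),$$
and so $\|\eta\|\le(1+o(1))r$.

*Step 4: the lower bound.* Fix a small $\varepsilon>0$. Choose a compact interval $I\subset(0,\infty)$ of positive length such that $|\chi'-L|\le\varepsilon$ on a neighborhood of $I$. For $y\in I$, $s$ near $1$ and all real $\Delta$,
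$$|\chi(|y-\Delta|/s)-\chi(y/s)+L\Delta|\le2\varepsilon|\Delta|+C_\varepsilon\Delta^2.\tag{5.10}$$
Let $W$ be the restriction of $H_0$ to $\{y\in I,\ x_1\le-z\}$, with $z$ chosen to give mass $\lambda$. If $\lambda=0$, let $W=0$. Then $W(x_1)=-(1+o(1))\ell$, $W(x_j)=0$ for $j>1$, and $W(1+\|x\|^2)\to0$.

Put $\eta^*=(0,\kappa e_1)$. Apply (5.10) with $\Delta=\alpha+\theta'x$, and likewise for $\zeta$. The right side of (5.9) becomes
$$\tfrac h2\big(\|\eta-\eta^*\|^2-\|\zeta-\eta^*\|^2-\nu^21_{\{v=0\}}\big)+\mathrm{err},\tag{5.11}$$
where eventually $|\mathrm{err}|\le C\varepsilon(r^2+\|\eta\|^2+\|\zeta\|^2)$. The constant $C$, and $C_1,C_2$ below, do not depend on $\varepsilon$.

Let $\zeta$ attain $d_\mu$. For $\eta=\eta^*$ and $v=\infty$, (5.11) is nonnegative. Hence $\|\zeta-\eta^*\|\le C_1\sqrt\varepsilon\,r$. Since $(\mu,\zeta)$ is feasible, $B_T\ge\kappa-C_1\sqrt\varepsilon\,r$.

If $\nu\ge C_2\sqrt\varepsilon\,r$, take $\eta=(0,(1-C_2\sqrt\varepsilon)re_1)$ and $v=0$. Then $\|\eta-\eta^*\|^2-\nu^2\le-C_2^2\varepsilon r^2$. For a sufficiently large constant $C_2$, (5.11) is negative, so $(\mu,\eta)$ is feasible. If instead $\nu<C_2\sqrt\varepsilon\,r$, then $\kappa>(1-C_2\sqrt\varepsilon)r$. In both cases
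$$B_T\ge\{1-(C_1+C_2)\sqrt\varepsilon\}\,r.$$
Since $\varepsilon$ is arbitrary, $B_T\sim r$.

*Step 5: the bound $\overline B_T$.* By the argument of Step 2, fits satisfying the inequality in (2.3) tend to $0$. On the largest fraction $\lambda$ of the residuals $\chi$ tends to $1$, and on the smallest fraction $\lambda$ it tends to $0$. By Lemma 4.1 and (5.7), the difference between the two sides of that inequality is
$$k\{\tfrac h2\|\eta\|^2-\lambda-\gamma\}+o(\|\eta\|^2+\lambda+\gamma).$$
This gives the second assertion. □

**Proof of Theorem 4.3.** (a) Put $t=\overline B_Q$. It solves
$$2c\{\Phi(s_*)-\Phi(s_*/\sqrt{1+t^2})\}=\gamma+\delta .$$
Since $s_*\to s_0$, we get $t^2\sim2(\gamma+\delta)/h_Q$. Take $\eta=(0,te_1)$ in the proof of Theorem 3.3. Statements (5.4) and (5.5) do not use (3.6). By the equality in (5.5),
$$\Lambda(r_\eta>s_*)\ge\gamma+\delta-cP(t|Y|>s_*)=(1-o(1))(\gamma+\delta).$$
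This is at least $\delta$ for small $\gamma$, because $\delta\le K\gamma$. So $\Lambda'$ can be placed entirely in $\{r_\eta>s_*\}$. Then $\mu(r_\eta\le s_*)=1-b-\gamma$, and $(\mu,\eta)$ is feasible by (5.4).

(b) By (4.1),
$$s_*\sim\sqrt{2\log c},\qquad\overline B_Q\sim\frac{2\phi(0)\,c\,s_*}{1/2-\gamma}.\tag{5.12}$$
Conditioning on $y$ shows that, for $\theta\ne0$ and $A\ge0$,
$$cH_0(r_\eta\le s,\ |y|>A)\le\frac{2\phi(0)\,c\,s}{\|\theta\|}P(|Y|>A).\tag{5.13}$$

*Upper bound.* Let $0<\varepsilon<1/2$. Suppose that along a sequence $c\to\infty$ there are feasible pairs $(\mu,\eta)$ with $\|\theta\|\ge(1/2+\varepsilon)\overline B_Q$. Put $s=Q(\mu_\eta+\gamma\delta_0)$, so that $s\le d_\mu\le s_*$. Then $\mu(r_\eta\le s)\ge1/2-\gamma$, and $\mu(r_\zeta\le s)\le1/2$ for every $\zeta$.

By (5.12) and (5.13) with $A=0$, we have $s\ge(1/2+\varepsilon-o(1))s_*$. Now take $A=\varepsilon s_*$. The right side of (5.13) tends to $0$, so $\mu(|y|\le A)\ge1/2-\gamma-o(1)$. Also $2s-A\ge(1+\varepsilon-o(1))s_*$, so $cH_0(|y|>2s-A)\to0$. The two horizontal fits $\zeta_\pm=(\pm(s-A),0)$ therefore give
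$$1\ge\mu(r_{\zeta_+}\le s)+\mu(r_{\zeta_-}\le s)=\mu(|y|\le A)+\mu(|y|\le2s-A)\ge\tfrac32-2\gamma-o(1).$$
This contradicts $\gamma<1/4$.

*Lower bound.* Fix $0<\varepsilon<\gamma/2$, an integer $N\ge1/(2\varepsilon)$ and a number $M>\varepsilon^{-2}$. Put $s=s_*/(2+5\varepsilon)$. Choose $t$ so that $\eta=(0,te_1)$ satisfies $cH_0(r_\eta\le s)=1/2-\gamma$. Then $t\sim\overline B_Q/(2+5\varepsilon)$. Let $\mu^{(1)}$ be the restriction of $cH_0$ to $\{r_\eta\le s\}$.

In the $(y,x_1)$-plane define the rectangles
$$E_0=\{|y|\le\varepsilon s,\ |x_1|\le M^{-N}\},$$
$$E_j^\pm=\{0\le\pm y-(2+4\varepsilon)s\le1,\ M^{-j}\le x_1\le2M^{-j}\},\qquad j=1,\dots,N.$$
Let $\mu^{(2)}$ spread mass $1/(4N)$ uniformly over each $E_j^\pm$, with $x_2,\dots,x_p$ independent standard normal. For large $c$ we have $\mu^{(2)}\le cH_0$, since $c\phi((2+4\varepsilon)s+1)\to\infty$. The two measures have disjoint supports, since $t/s\to\infty$. Thus $\mu=\mu^{(1)}+\mu^{(2)}\in\mathcal N$ and $Q(\mu_\eta+\gamma\delta_0)\le s$. By (5.13) and $t/s\to\infty$, the mass of $\mu^{(1)}$ outside $E_0$ tends to $0$.

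It remains to show that $\mu(r_\zeta\le s)<1/2$ for every $\zeta$. Under $\mu$, the coordinates $x_2,\dots,x_p$ are independent of $(y,x_1)$. Conditioning on them, it suffices to bound the mass of an arbitrary strip $\{|y-a-\beta x_1|\le s\}$ in the plane.

Put $w_j=|\beta|M^{-j}/s$. At most one $j$ has $\varepsilon\le w_j\le1/\varepsilon$, and it contributes at most $1/(2N)\le\varepsilon$. If $w_j>1/\varepsilon$, the strip contains at most a fraction $2\varepsilon$ of each of $E_j^\pm$. These $j$ together contribute at most $\varepsilon$.

If $w_j<\varepsilon$, two points of the strip whose $x_1$-coordinates differ by at most $3M^{-j}$ have $y$-coordinates differing by less than $(2+3\varepsilon)s$. The strip then meets at most one of $E_0$, $E_j^+$ and $E_j^-$.

Consequently a strip that meets $E_0$ has mass at most $1/2-\gamma+2\varepsilon$. A strip that misses $E_0$ has mass at most $1/4+2\varepsilon+o(1)$, uniformly in $(a,\beta)$. Both bounds are below $1/2$ for large $c$. Hence $(\mu,\eta)$ is feasible and $B_Q\ge t$. Letting $\varepsilon\to0$ and using (5.12) completes the proof. □
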